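\documentclass[a4paper,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\grph}{\mathcal{G}}
\newcommand{\nrm}[1]{\Vert #1 \Vert}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zro}{\mathbf{0}}

\begin{document}

\title{Convergence of Distributed Federated Learning by Freezing the Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the DFL (Distributed Federated Learning) algorithm of Bhattacharyya and Kalaimani, gradient steps at the clients alternate with consensus steps among several servers. Their main theorem places the limiting model of every server within an explicit tolerance of the optimal model. Its proof combines separate recursions for server disagreement, client drift and the average model. We give a proof with one scalar induction and one geometric series. It compares the algorithm with a copy whose gradients are frozen at the optimum, and which can therefore be solved in closed form. The argument recovers the theorem with a smaller tolerance and a wider range of step sizes. It also uses the gradient bound only at the optimum, which matters because no strongly convex function has a globally bounded gradient.
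\end{abstract}

\section{Introduction} \label{sec:intro}
\IEEEPARstart{F}{ederated} learning \cite{McMahan} trains a model on data that stay with the clients, while a server averages the clients' models from time to time. When one server cannot serve everybody, the clients can be divided among several servers that exchange models over a graph. Sun et al.\ \cite{Sun} studied such a system with stochastic gradients. Bhattacharyya and Kalaimani \cite{BK} studied a deterministic scheme, the \textbf{DFL algorithm}, for smooth and strongly convex risks. Their main result \cite[Theorem~1]{BK} bounds the limiting distance of each server from the optimal model by an explicit tolerance $\epsilon$.

The proof in \cite{BK} follows three quantities: the distance from a server to the average of the servers, from a client to its server, and from the average to the optimum. Each has its own recursion, and the solutions of the first two are inserted into the third. The first two rely on a uniform bound on the gradients. On the whole space, such a bound is known to contradict strong convexity \cite{Nguyen}. A useful proof should neither need this bound nor exploit the contradiction.

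A second established approach shows that an algorithm is a contraction and then locates its fixed point. It was used for diffusion by Chen and Sayed \cite{ChenSayed}, and fixed points of single-server methods are studied in \cite{Malinovsky,Pathak,Mangold}. The closest analysis of this kind is that of Larsson and Michelusi \cite{LM}. It allows several local updates and needs no gradient bound, but it has one objective per node, requires symmetric weights, and locates the fixed point through mean Hessian matrices. Versini et al.\ \cite{Versini} expand the fixed point of decentralized gradient descent to first order in the step size, after splitting it into consensus and disagreement parts.

Our proof needs neither the average model nor a fixed-point equation. We run the algorithm a second time, starting at the optimum and holding each client's gradient at its value there. This \textbf{frozen run} is linear, and it stays near the optimum because the frozen gradients sum to zero. It therefore obeys the true update law up to a small error, and so the true run must approach it.

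The idea of comparing iterates with points generated by the gradients at the optimum comes from the analysis of random reshuffling by Mishchenko, Khaled and Richt\'arik \cite[Eq.~(4)]{MKR}, who also applied it to federated learning with one server \cite{MKR2}. Their comparison points return to the optimum after each epoch. Ours pass through an incomplete consensus and need not return. The displacement that builds up is a geometric series, of the kind that appears in the first-order expansion of \cite{Versini}.

The contributions of this paper are the following.
\begin{itemize}
\item We replace the three recursions of \cite{BK} with one comparison between two runs, which treats clients and servers alike (Lemma~\ref{lem:compare}). Apart from this we use only two textbook facts. Versions of both are also used in \cite{BK}, and we include their proofs (Lemma~\ref{lem:standard}).
\item We deduce the full statement of \cite[Theorem~1]{BK} (Theorem~\ref{thm:main}). This includes the existence of the limit, whereas the argument in \cite{BK} bounds only the limit superior. The gradients need to be bounded only at the optimum, and the admissible step size does not depend on the number of client iterations.
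\end{itemize}

\noindent\textit{Notations:} A prime denotes transposition, and $\one$ is the all-ones vector. We write $\nrm{\cdot}$ for the Euclidean norm of a vector and the spectral norm of a matrix. If a matrix $X$ has $M$ rows and the longest has norm $r$, then $r\le\nrm{X}\le\sqrt M\,r$.

Section~\ref{sec:prob} sets up the problem. Section~\ref{sec:res} recalls the algorithm and proves the two lemmas and the theorem. Section~\ref{sec:num} works out a small example, and Section~\ref{sec:con} concludes.

\section{Problem Formulation} \label{sec:prob}
\subsection{System Model}
There are $M$ servers with $N$ clients each. The servers are the vertices of an undirected graph $\grph$.
\begin{assumption} \label{as:graph}
$\grph$ is connected.
\end{assumption}
As in \cite{BK}, the servers combine their models with a doubly stochastic matrix $A=(a_{ik})$. The weight $a_{ik}$ is positive if $k=i$ or $k$ is a neighbour of $i$, and is zero otherwise. The matrix need not be symmetric.

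\subsection{Distributed Federated Learning}
Client $j$ of server $i$ has a risk function $f^{ij}:\R^d\to\R$. The aim is to minimize
\begin{equation*}
f:=\frac1M\sum_{i=1}^M f^i,\qquad\text{where } f^i:=\frac1N\sum_{j=1}^N f^{ij}.
\end{equation*}
\begin{assumption} \label{as:risk}
Every $f^{ij}$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient, where $0<\mu\le L$.
\end{assumption}
Thus $f$ has a unique minimizer $w^*$, and $\nabla f(w^*)=\zro$.
\begin{assumption} \label{as:grad}
$\nrm{\nabla f^{ij}(w^*)}\le\theta$ for all $i,j$.
\end{assumption}
The first two assumptions are those of \cite{BK}. The third is weaker than its counterpart there, which asks for $\nrm{\nabla f^{ij}(w)}\le\theta$ with no restriction on $w$. That requirement cannot be met on all of $\R^d$, since $\nrm{\nabla f(w)}\ge\mu\nrm{w-w^*}$. In contrast, Assumption~\ref{as:grad} always holds for some $\theta$. One may also read the assumption of \cite{BK} as a bound along the iterates only. Remark~\ref{rem:iterates} covers that reading.

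\section{Results} \label{sec:res}
\subsection{Algorithm}
An epoch of the DFL algorithm has $T_C\ge1$ client iterations, with step size $\gamma>0$, and $T_S\ge1$ server iterations. Put
\begin{equation*}
\phi^{ij}(x):=x-\gamma\nabla f^{ij}(x),\qquad B=(b_{ik}):=A^{T_S}.
\end{equation*}
Let $w^i_p$ be the model of server $i$ after $p$ epochs. In the next epoch its clients copy this model and take $T_C$ gradient steps. Each server then averages its clients, and the servers apply $A$ a total of $T_S$ times. In formulas,
\begin{align}
w^{ij}_{p,0}&=w^i_p, \label{eq:copy}\\
w^{ij}_{p,t+1}&=\phi^{ij}(w^{ij}_{p,t}),\qquad 0\le t<T_C, \label{eq:step}\\
w^i_{p+1}&=\sum_{k=1}^M\sum_{j=1}^N\frac{b_{ik}}{N}\,w^{kj}_{p,T_C}. \label{eq:mix}
\end{align}
Since $B$ is doubly stochastic, \eqref{eq:mix} is a convex combination. We allow arbitrary initial models $w^i_0$.

\subsection{Intermediate Results}
Let $q:=1-\gamma\mu$ and $\sigma_A:=\nrm{B-\frac1M\one\one'}$. The first lemma records the well-known facts that consensus contracts vectors with zero sum and that a gradient step contracts distances. For the second fact see, for example, \cite[Sec.~III]{LM}.

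\begin{lemma} \label{lem:standard}
Let Assumptions~\ref{as:graph} and~\ref{as:risk} hold and let $\gamma\le1/L$.
\begin{itemize}
\item[(a)] $\sigma_A<1$, and $\nrm{B^lX}\le\sigma_A^l\nrm{X}$ for all $l\ge1$ and all matrices $X$ with $\one'X=\zro'$.
\item[(b)] $\nrm{\phi^{ij}(x)-\phi^{ij}(y)}\le q\nrm{x-y}$ for all $x,y\in\R^d$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) The subspace $\one^\perp$ is invariant under $A$, and $\sigma_A=\nrm{B(I-\frac1M\one\one')}$ is the norm of $B$ on it. This gives the second claim. By connectivity, a nonzero $x\in\one^\perp$ differs at two neighbouring servers. Hence Jensen's inequality is strict in some row, and $\nrm{Ax}^2<\sum_{i,k}a_{ik}x_k^2=\nrm{x}^2$. Compactness of the unit sphere gives $\sigma_A<1$.

(b) The map $\phi=\phi^{ij}$ is the gradient of $\psi=\frac12\nrm{\cdot}^2-\gamma f^{ij}$. By Assumption~\ref{as:risk} and $\gamma L\le1$, the remainder $D(x,y):=\psi(x)-\psi(y)-\langle\phi(y),x-y\rangle$ lies between $0$ and $\frac q2\nrm{x-y}^2$. So for every $z$,
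\begin{align*}
\langle\phi(x)-\phi(y),x-z\rangle&=D(z,x)+D(x,y)-D(z,y)\\
&\le\tfrac q2\big(\nrm{x-z}^2+\nrm{x-y}^2\big).
\end{align*}
Now maximize over all $z$ with $\nrm{x-z}=\nrm{x-y}$.
\end{proof}

Next we compare the algorithm with an inexact copy of itself. For $\eta\ge0$, call a family of vectors $v^i_p,v^{ij}_{p,t}$ an \emph{$\eta$-run} if it obeys \eqref{eq:copy} and \eqref{eq:mix} exactly, and obeys \eqref{eq:step} up to an error
\begin{equation*}
\nrm{v^{ij}_{p,t+1}-\phi^{ij}(v^{ij}_{p,t})}\le\gamma\eta .
\end{equation*}

\begin{lemma} \label{lem:compare}
Under the hypotheses of Lemma~\ref{lem:standard}, let $v$ be an $\eta$-run and put $e_0:=\max_k\nrm{w^k_0-v^k_0}$. Then for all $i$ and $p$,
\begin{equation*}
\nrm{w^i_p-v^i_p}\le q^{pT_C}e_0+\eta/\mu .
\end{equation*}
\end{lemma}
\begin{proof}
We show that after $n$ client iterations in total, corresponding models of the two runs are within $r_n:=q^ne_0+\eta/\mu$ of each other. This holds at the start. Copying \eqref{eq:copy} and taking convex combinations \eqref{eq:mix} preserve the bound. By Lemma~\ref{lem:standard}(b), a client iteration turns it into $qr_n+\gamma\eta=r_{n+1}$.
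\end{proof}

\subsection{Main Result}
Write
\begin{equation*}
h:=\gamma T_C,\qquad c:=\sqrt M\,h\theta\,\frac{\sigma_A}{1-\sigma_A}.
\end{equation*}
In this notation, the tolerance of \cite[Theorem~1]{BK} is
\begin{equation} \label{eq:eps}
\epsilon=c+\frac{Y_0}{1-\Lambda},
\end{equation}
where $Y_0=hL(h\theta+c+\delta_0)$ and $\Lambda=\sqrt{1-h\mu}$. Here $\delta_0=\nrm{W_0-\one\bar w_0'}$, the rows of $W_0$ are the initial models, and $\bar w_0$ is their mean. The last sentence of the following theorem is the result of \cite{BK}.

\begin{theorem} \label{thm:main}
Let Assumptions~\ref{as:graph}--\ref{as:grad} hold and let $0<\gamma\le1/L$. Then for each server $i$ the sequence $w^i_p$ converges, and for all $p$,
\begin{equation} \label{eq:main}
\nrm{w^i_p-w^*}\le q^{pT_C}\max_k\nrm{w^k_0-w^*}+\epsilon_*,
\end{equation}
where $\epsilon_*:=c+\frac L\mu(h\theta+c)$. In particular, if $\gamma<\min\{1/(LT_C),1/(\mu T_C)\}$, then
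\begin{equation*}
\lim_{p\to\infty}\nrm{w^i_p-w^*}\le\epsilon .
\end{equation*}
\end{theorem}

\begin{proof}
Define the frozen run $v$ by $v^i_0=w^*$, the rules \eqref{eq:copy} and \eqref{eq:mix}, and the client update
\begin{equation} \label{eq:frozen}
v^{ij}_{p,t+1}=v^{ij}_{p,t}-\gamma\nabla f^{ij}(w^*).
\end{equation}
Let $U_p$ and $G$ be the matrices with rows $(v^i_p-w^*)'$ and $\nabla f^i(w^*)'$. Then $U_0=0$ and $U_{p+1}=B(U_p-hG)$, so
\begin{equation*}
U_p=-h\,(B+B^2+\dots+B^p)\,G .
\end{equation*}
We have $\one'G=M\nabla f(w^*)'=\zro'$ and $\nrm G\le\sqrt M\theta$. Lemma~\ref{lem:standard}(a) therefore gives
\begin{equation} \label{eq:near}
\nrm{v^i_p-w^*}\le\nrm{U_p}\le\sqrt M\,h\theta\sum_{l\ge1}\sigma_A^l=c .
\end{equation}

By \eqref{eq:frozen}, a frozen client moves at most $h\theta$ in an epoch, so it stays within $h\theta+c$ of $w^*$. At such points $\nabla f^{ij}$ differs from $\nabla f^{ij}(w^*)$ by at most $\eta:=L(h\theta+c)$. Thus $v$ is an $\eta$-run, and adding \eqref{eq:near} to the bound of Lemma~\ref{lem:compare} proves \eqref{eq:main}.

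The true run shifted by one epoch is a $0$-run. By Lemma~\ref{lem:compare} again, $\nrm{w^i_p-w^i_{p+1}}$ decays geometrically, so $w^i_p$ converges.

Finally, the step size in the last claim satisfies $\gamma\le1/L$ and $h\mu<1$. Then $1-\Lambda\le1-\Lambda^2=h\mu$, and hence $\epsilon\ge c+Y_0/(h\mu)\ge\epsilon_*$.
\end{proof}

The proof is now complete. The following remark concerns only the other reading of the gradient assumption in \cite{BK}.

\begin{remark} \label{rem:iterates}
The bound $\lim_p\nrm{w^i_p-w^*}\le\epsilon_*$ also holds if $\theta$ bounds the gradients evaluated in \eqref{eq:step}, instead of those at $w^*$. To see this we use stationarity relations like those in \cite{Pathak,Versini}. The proof of convergence did not involve $\theta$, so the server models converge, and by continuity so do the client models $w^{ij}_{p,t}$ for each $t$. Let the rows of $W$ be the limiting server models, with mean $\bar w$. Let row $i$ of $H$ be the mean of the limiting client gradients of server $i$, over $j$ and $0\le t<T_C$. Then $W=B(W-hH)$, which forces $\one'H=\zro'$.

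The matrix $U=W-\one\bar w'$ satisfies $U=B(U-hH)$. Lemma~\ref{lem:standard}(a) gives $\nrm U\le\sigma_A(\nrm U+\sqrt M h\theta)$, that is, $\nrm U\le c$. So in the limit the servers are within $c$ of $\bar w$, and the clients are within $h\theta+c$ of it. As the limiting client gradients have mean zero,
\begin{equation*}
\mu\nrm{\bar w-w^*}\le\nrm{\nabla f(\bar w)}\le L(h\theta+c),
\end{equation*}
and the triangle inequality gives the claim.
\end{remark}

\section{Numerical Example} \label{sec:num}
We illustrate the bounds on an instance that can be solved exactly. Take two servers with one client each, the risks $\frac12(w-1)^2$ and $\frac12(w+1)^2$ on $\R$, and the weights $a_{11}=a_{22}=3/4$ and $a_{12}=a_{21}=1/4$. Then $w^*=0$, $\sigma_A=2^{-T_S}$, and Assumptions~\ref{as:graph}--\ref{as:grad} hold with $\mu=L=\theta=1$.

Start both servers at $0$ and put $\rho=(1-\gamma)^{T_C}$. By symmetry $w^2_p=-w^1_p$, and $w^1_{p+1}=\sigma_A(\rho w^1_p+1-\rho)$. Therefore
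\begin{equation*}
\lim_{p\to\infty}|w^i_p-w^*|=\frac{\sigma_A(1-\rho)}{1-\sigma_A\rho}.
\end{equation*}
For $\gamma=0.01$, $T_C=10$ and $T_S=1$ this is about $0.087$, while $\epsilon_*\approx0.383$ and $\epsilon\approx0.612$. As $\gamma\to0$ with $T_C$ and $T_S$ fixed, the exact error is asymptotic to $h\sigma_A/(1-\sigma_A)$. So the linear dependence of the tolerance on the step size cannot be improved in general.

\section{Conclusion} \label{sec:con}
The convergence theorem for the DFL algorithm follows from a comparison with the run whose gradients are frozen at the optimum. The connectivity of the network enters only through a geometric series for that run, and the contraction of the gradient steps enters only through one scalar induction. The argument gives the tolerance of \cite{BK} or better, shows that the limit exists, and applies to every step size up to $1/L$ without a global bound on the gradients.

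\end{document}
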